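\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Convergence Proof for Embedded Self Predictions\\ via a Single Contraction Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Lin, Lam and Fern for ESP-Table, a reinforcement learning algorithm that looks up action values by hashing predictions about its own future. The original proof treats the algorithm as approximate value iteration, which calls for a long target update interval. We treat the target tables as delayed copies and apply one contraction lemma three times: the hash addresses stop changing, the action values converge, and the predictions converge. The only outside tool is martingale convergence. The proof works for every update interval and shows that the prediction error tends to zero.
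\end{abstract}

\section{Introduction}

The embedded self-prediction (ESP) model of \citet{lin2021} computes action values from generalized value functions (GVFs) of the agent's own greedy policy. The policy and the GVFs thus depend on each other, and it is not obvious that they can be learned together. For the tabular algorithm ESP-Table, the theorem of Lin et al.\ says that for each $\epsilon>0$ some target update interval $K$ makes the policy converge to the optimal one and brings the GVFs within $\epsilon$ of their true values. Their proof has a two-phase analysis of each interval, followed by an error bound for approximate value iteration, a second error bound for approximate policy evaluation, and a choice of $K$ that serves both.

Our first contribution is a proof that needs none of these. It rests on the fact that an error sequence and a delayed copy of it obey the same asymptotic bound. If each update contracts the delayed error by $\lambda<1$, then the $\limsup$ $L$ of the error satisfies $L\le\lambda L$, and so vanishes. Our second contribution comes from the same argument. Since the length of the delay plays no role, the theorem holds with $\epsilon=0$ for every $K$. This includes $K=1$, which Lin et al.\ left open.

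{\bf On the Hypothesis of Local Consistency.} The original theorem assumes that the hash function is constant near every input. Since $\R^n$ is connected, this makes the hash function constant. We prove the theorem as it was stated, but a proof confined to constant hash functions would say little about the algorithm. Our argument therefore uses the hypotheses only on a set of GVF tables that is closed under backups. This covers the original statement, and also non-constant hash functions in MDPs with arbitrary dynamics (Section~\ref{sec:cases}).

\section{Embedded Self-Prediction Model}

Consider an MDP with finite state and action sets $S$ and $A$, transition probabilities $T$, rewards $R$, and features $F(s,a)\in\R^n$. Rewards are discounted by $\beta\in[0,1)$ and features by $\gamma\in[0,1)$. For a policy $\pi:S\to A$, the Bellman operator and the Bellman GVF operator are
\begin{align*}
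B[Q](s,a)&=R(s,a)+\beta\sum_{s'}T(s,a,s')\max_{a'}Q(s',a'),\\
B_F^\pi[Q_F](s,a)&=F(s,a)+\gamma\sum_{s'}T(s,a,s')\,Q_F(s',\pi(s')).
\end{align*}
Throughout, $|\cdot|$ is the max-norm. In this norm the two operators contract distances by $\beta$ and $\gamma$. Their fixed points are the optimal Q-function $Q^*$ and the GVF $Q_F^\pi$ \citep{sutton2011}. To make greedy policies well defined, $\arg\max$ breaks ties by a fixed order on $A$. We write $\pi^*$ for the greedy policy of $Q^*$.

{\bf Tabular ESP Models.} Fix a measurable hash function $h$ from $\R^n$ to a finite set $I$ of \emph{addresses}. A model consists of a GVF table $\hat Q_F:S\times A\to\R^n$ and a combining table $\hat C:I\to\R$. Its Q-function is $\hat Q(s,a)=\hat C(h(\hat Q_F(s,a)))$, and $\hat\pi$ is the greedy policy of $\hat Q$.

{\bf Envelopes.} An \emph{envelope} is a product $\cX=\prod_{s,a}X_{sa}$ of non-empty compact convex sets $X_{sa}\subseteq\R^n$, regarded as a set of GVF tables, such that $B_F^\pi[\cX]\subseteq\cX$ for every $\pi$. For example, the tables with $|Q_F|\le|F|/(1-\gamma)$ always form an envelope.

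\section{ESP Model Training: ESP-Table}
\label{sec:training}

A superscript $t$ marks the model after $t$ updates, and the initial tables are fixed arbitrarily. The target tables are refreshed every $K$ steps, so at time $t$ they are the tables of time $\tau=\tau(t)=K\lfloor t/K\rfloor$. We write $x\xleftarrow{\alpha}y$ for replacing $x$ by $(1-\alpha)x+\alpha y$.

{\bf Table Updates.} At time $t$ the agent takes an action $a_t$ in state $s_t$ and observes $r_t$, $F_t$ and $s_{t+1}$. It then performs, in this order,
\begin{align}
\hat Q_F(s_t,a_t)&\xleftarrow{\alpha_{F,t}}F_t+\gamma\,\hat Q_F^\tau(s_{t+1},\hat\pi^\tau(s_{t+1})),\label{eq:F}\\
\hat C\big(h(\hat Q_F^{t+1}(s_t,a_t))\big)&\xleftarrow{\alpha_{C,t}}r_t+\beta\max_a\hat Q^\tau(s_{t+1},a).\label{eq:C}
\end{align}

{\bf Standard Conditions.} These are the usual conditions for Q-learning \citep{watkins1992}. Let $\cH_t$ be the history up to and including the choice of $a_t$ and of the two learning rates at time $t$. Given $\cH_t$, the state $s_{t+1}$ has law $T(s_t,a_t,\cdot)$, and $r_t$ and $F_t$ have means $R(s_t,a_t)$ and $F(s_t,a_t)$. Both $r_t$ and $F_t$ are bounded by a constant. Each learning rate lies in $[0,1]$ and, almost surely (a.s.), satisfies $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ along the visits to each state-action pair. Exploration is otherwise arbitrary.

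{\bf Convergence.} The two remaining hypotheses are due to \citet{lin2021}.

\begin{definition}[Local Consistency and Bellman Sufficiency]
The function $h$ is \emph{locally consistent} if every $q\in\R^n$ has a neighborhood on which $h$ is constant. The pair $(F,h)$ is \emph{Bellman sufficient} if every model $(\hat C,\hat Q_F)$ satisfies, for all $(s,a)$ and $(x,y)$,
\[
h\big(B_F^{\hat\pi}[\hat Q_F](s,a)\big)=h\big(B_F^{\hat\pi}[\hat Q_F](x,y)\big)
\quad\Longrightarrow\quad B[\hat Q](s,a)=B[\hat Q](x,y).
\]
These properties hold \emph{on an envelope} $\cX$ if they hold for all $q\in\bigcup_{s,a}X_{sa}$ and for all models with $\hat Q_F\in\cX$, respectively.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $(F,h)$ be Bellman sufficient with $h$ locally consistent, and run ESP-Table under the standard conditions with any $K\ge1$. Then, almost surely,
\[
\hat Q^t\to Q^*,\qquad \hat\pi^t=\pi^*\ \text{for all large }t,\qquad \hat Q_F^t\to Q_F^{\pi^*}.
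\]
The same is true if the two properties hold only on an envelope, provided that $h(X_{sa})=h(X_{sb})$ whenever $a$ and $b$ are both optimal in $s$.
\end{theorem}

The first assertion contains Theorem~1 of \citet{lin2021}, since any $K$ serves for every $\epsilon$. The proviso in the second assertion is automatic when optimal actions are unique. Appendix~\ref{sec:proof} gives one complete proof for both.

\section{Related Work}

The only earlier proof that we know of is that of \citet{lin2021}. We keep two of its ideas: the combining table can be analyzed once the addresses stop changing, and GVF learning becomes policy evaluation once the policy stops changing. They apply the first idea within each target interval and take $K$ to exceed the resulting convergence times. Those times depend on the sample path and on the interval, whereas $K$ must be fixed in advance. We show that the addresses settle once for the whole run, so this question of uniformity does not arise.

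Our lemma is a variant of classical results on asynchronous stochastic approximation \citep{jaakkola1994,tsitsiklis1994}, the second of which allows outdated information. We prove it directly, with convex sets in place of a fixed point. Invariant product sets come from the box condition for asynchronous iterations \citep{bertsekas1989}. Arguing path by path once the weighted noise series converges is also a standard device \citep{kushner1978,karandikar2024}. For plain Q-learning, \citet{regehr2021} give a different elementary proof, based on the action-replay process.

Q-learning is known to converge under a fixed state aggregation that preserves $Q^*$ \citep{li2006,majeed2018}, and Step~2 of our proof is a delayed state-action version of this fact. The interval-by-interval view of target tables remains useful for finite-time bounds \citep{lee2020,weissmann2026,wille2026}. The last two works restart the learning rate in each interval, a different regime from the one studied here.

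\section{Case Studies}
\label{sec:cases}

The following examples are not needed for the proof. They address two questions: 1) What do envelopes add to the original statement? 2) Can local consistency be dropped?

{\bf Quantized Indicator Features.} Under the original hypotheses $h$ is constant, and Bellman sufficiency with $\hat C=0$ then makes $R$ constant. In contrast, take any MDP with unique optimal actions, any $\beta$, and $\gamma<1/3$. Let $F(s,a)$ be the indicator vector of $(s,a)$, and let $h(q)$ record which coordinates of $q$ exceed $1/2$. The sets $X_{sa}=F(s,a)+[0,\gamma/(1-\gamma)]^n$ form an envelope. Since $\gamma/(1-\gamma)<1/2$, $h$ is locally consistent on it. Distinct pairs have distinct addresses, so Bellman sufficiency holds on it too, and Theorem~\ref{thm:main} applies.

{\bf Finite-Horizon Tasks.} Now let $\gamma\in[0,1)$ be arbitrary. Suppose the non-terminal states are ordered, have unique optimal actions, and lead only to later states or to an absorbing state $\bot$ with zero reward and features. Use indicator features for the non-terminal pairs, listed in order of state. Let $h(q)$ be the first coordinate at which $q$ exceeds $1/2$, or $\bot$ if there is none. Put $X_{\bot a}=\{0\}$, and let $X_{sa}$ consist of the $q\in[0,1]^n$ that equal $1$ at $(s,a)$ and $0$ at all other $(x,b)$ with $x\le s$. This is an envelope on which $h$ is locally consistent. Only the pairs $(\bot,a)$ share an address, and they have equal Bellman backups, so Theorem~\ref{thm:main} applies again.

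{\bf A Cell Boundary.} Take one state, $\gamma=0$, and two actions with $F(a)=R(a)=1$ and $F(b)=R(b)=0$, observed without noise. Let ties favor $b$. Let $h(q)=1$ for $q\ge1$ and $h(q)=0$ otherwise. Then $(F,h)$ is Bellman sufficient, and local consistency fails only at $q=1$. With zero initial tables and learning rates below $1$, both GVF entries stay below $1$ forever. The two actions therefore always tie, and for every $K$ the greedy action is always the sub-optimal $b$. So the theorem does not extend to arbitrary quantizers.

\section{Summary}

We proved the convergence of ESP-Table by three applications of one lemma. The circular dependence in the model is broken by an envelope, which attracts the GVF table whatever the policy does and thereby fixes the addresses. The result holds for every target update interval and leaves no residual error. It would be interesting to find conditions for convergence when the address of a state-action pair varies with the policy, a case covered by neither the original theorem nor ours.

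\appendix

\section{Convergence Proof for ESP-Table}
\label{sec:proof}

We use one fact from probability: a square-integrable martingale converges a.s.\ if the conditional variances of its increments have an a.s.\ finite sum \citep[Section~12.13]{williams1991}. For a non-empty convex set $X$, the distance $d(q,X)=\inf_{p\in X}|q-p|$ is a convex and $1$-Lipschitz function of $q$. The phrase ``for large $t$'' means from some time on, and that time may depend on the sample path.

\begin{lemma}
\label{lem:main}
Let $(X_j)_{j\in J}$ be finitely many non-empty convex subsets of $\R^m$, and let $0\le\lambda<1$. Let $j_t\in J$ and $\alpha_t\in[0,1]$ be $\cH_t$-measurable, with $\sum_t\alpha_t^2<\infty$ and $\sum_{t:j_t=j}\alpha_t=\infty$ a.s.\ for each $j$. Let $y_t\in\R^m$ be $\cH_{t+1}$-measurable and bounded by a constant, and put $u_t=\E[y_t\mid\cH_t]$. For random tables $x^t:J\to\R^m$, put $e_t=\max_j d(x^t(j),X_j)$. Suppose that a.s., for large $t$,
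\begin{enumerate}
\item[(a)] $x^{t+1}$ is obtained from $x^t$ by the update $x(j_t)\xleftarrow{\alpha_t}y_t$, and
\item[(b)] $d(u_t,X_{j_t})\le\lambda e_{\tau(t)}$.
\end{enumerate}
Then $e_t\to0$ a.s.
\end{lemma}

\begin{proof}
By (a) the tables are bounded along each path, so $L=\limsup_t e_t$ is finite. Fix $j$, and let $\eta_t=\alpha_t$ if $j_t=j$ and $\eta_t=0$ otherwise. The series $\sum_k\eta_k(y_k-u_k)$ converges a.s., because in each coordinate it is a martingale with bounded increments of conditional variance $O(\alpha_k^2)$. Its tails $\rho_t=\sum_{k\ge t}\eta_k(y_k-u_k)$ therefore tend to $0$. From now on we fix a sample path. By (a), the shifted entry $z_t=x^t(j)+\rho_t$ satisfies, for large $t$,
\[
z_{t+1}=(1-\eta_t)z_t+\eta_t(u_t+\rho_t).
\]
Take any $c>\lambda L$. Since $\tau(t)\to\infty$ and $\rho_t\to0$, (b) gives $d(u_t+\rho_t,X_j)\le c$ for large $t$ with $j_t=j$. By convexity, for large $t$,
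\[
d(z_{t+1},X_j)-c\le(1-\eta_t)\big(d(z_t,X_j)-c\big).
\]
Iterating this and using $\sum_t\eta_t=\infty$ gives $\limsup_t d(x^t(j),X_j)=\limsup_t d(z_t,X_j)\le c$. As $j$ and $c$ were arbitrary, $L\le\lambda L$, and so $L=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove the second assertion. Indeed, the hypotheses of the first hold on any envelope, and they make $h$ constant, which gives the proviso.

Each $X_{sa}$ is connected, so $h$ takes a single value $\phi(s,a)$ on it. By local consistency and compactness there is a $\delta>0$ such that
\begin{equation}
\label{eq:delta}
h(q)=\phi(s,a)\quad\text{whenever } d(q,X_{sa})<\delta.
\end{equation}
Any model $(C,G)$ with $G\in\cX$ has Q-function $C\circ\phi$, and its GVF backup lies in $\cX$ and so has addresses $\phi$. Bellman sufficiency thus says that $B$ maps the closed subspace $\{C\circ\phi:C\in\R^I\}$ into itself. Hence $Q^*=\lim_k B^k[0]$ equals $C^*\circ\phi$ for some $C^*$.

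We now apply Lemma~\ref{lem:main} with $y_t$ equal to the right side of (\ref{eq:F}) or of (\ref{eq:C}), and with the corresponding learning rate. These $y_t$ are bounded: if $M$ bounds the initial tables, $|F_t|/(1-\gamma)$ and $|r_t|/(1-\beta)$, then by induction it bounds all tables and all $y_t$. Their conditional means $u_t$ are, respectively,
\[
B_F^{\hat\pi^\tau}[\hat Q_F^\tau](s_t,a_t)\qquad\text{and}\qquad B[\hat Q^\tau](s_t,a_t).
\]
All statements below hold almost surely.

{\bf Step 1: The addresses stop changing.} Take $x^t=\hat Q_F^t$, $j_t=(s_t,a_t)$, and the sets $X_{sa}$. Condition (a) is (\ref{eq:F}). For (b), choose $G\in\cX$ with $|\hat Q_F^\tau-G|=e_\tau$. The point $B_F^{\hat\pi^\tau}[G](s_t,a_t)$ lies in $X_{s_ta_t}$ and is within $\gamma e_\tau$ of $u_t$. So $e_t\to0$, and (\ref{eq:delta}) gives
\begin{equation}
\label{eq:frozen}
h\circ\hat Q_F^t=\phi\quad\text{and}\quad\hat Q^t=\hat C^t\circ\phi\qquad\text{for large }t.
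\end{equation}

{\bf Step 2: The action values converge.} Take $x^t$ to be $\hat C^t$ restricted to $J=\phi(S\times A)$, with $j_t=\phi(s_t,a_t)$ and the sets $\{C^*(j)\}$.\footnote{The rate $\alpha_{C,t}$ may instead follow a schedule indexed by the number of earlier updates to the address being written. In that case let $\alpha_t$ be the rate that address $\phi(s_t,a_t)$ would receive at time $t$. It is $\cH_t$-measurable, and by (\ref{eq:frozen}) it is the true rate for large $t$.} By (\ref{eq:frozen}), for large $t$ condition (a) holds and $e_\tau=|\hat Q^\tau-Q^*|$. Then (b) follows from
\[
|u_t-C^*(j_t)|=\big|B[\hat Q^\tau](s_t,a_t)-B[Q^*](s_t,a_t)\big|\le\beta e_\tau .
\]
So $\hat Q^t\to Q^*$. For large $t$, therefore, $\hat Q^t$ ranks the optimal actions of each state strictly above the others. It also gives them equal values, since they share an address. Hence $\hat\pi^t=\pi^*$ for large $t$.

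{\bf Step 3: The GVFs converge.} Take $x^t$ and $j_t$ as in Step~1, now with the sets $\{Q_F^{\pi^*}(s,a)\}$. For large $t$ we have $\hat\pi^\tau=\pi^*$, and then (b) follows from
\[
\big|u_t-Q_F^{\pi^*}(s_t,a_t)\big|\le\big|B_F^{\pi^*}[\hat Q_F^\tau]-B_F^{\pi^*}[Q_F^{\pi^*}]\big|\le\gamma e_\tau .
\]
So $\hat Q_F^t\to Q_F^{\pi^*}$.
\end{proof}

\end{document}
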